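# Segment Borders Revisited: *One Averaging Argument for Six Evaluation Functions*

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the division of a numerical value range into a bounded number of intervals. Elomaa and Rousu (2004) proved for six common evaluation functions that the optimum can be found without cutting inside a segment, a stretch of data with a constant relative class distribution. Their proofs use second derivatives for five of the functions and a case analysis for the sixth. The known shorter proofs rely on concavity and leave out the Gain Ratio and the Normalized Distance.

We derive all six results from the fact that a minimum is at most an average. The score of a partition is written as a sum of prices paid by the examples, and each segment is handed to the cheapest interval that it meets. The only analytic fact needed is $\log x\le x-1$. The same argument tells when a cut inside a segment is strictly suboptimal.

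**Keywords:** numerical attributes, optimal partitions, segment borders, gain ratio

## 1. Introduction

Classification learners often divide the range of a numerical attribute into a few intervals, chosen to optimize an evaluation function. The cost of the search grows with the number of candidate cut points. It is therefore useful to know which candidates can be dropped in advance.

The main result of Elomaa and Rousu (2004, Theorems 1–6) is that only *segment borders* need to be kept. It covers the Average Class Entropy (*ACE*), Information Gain (*IG*), Gain Ratio (*GR*), Normalized Distance (*ND*), Gini Index (*GI*), and Training Set Error (*TSE*). For concave functions there is a shorter proof from Jensen's inequality (Elomaa and Rousu, 2002, 2003). For *GR* and *ND* we know of no earlier proof that avoids differentiation.

This paper gives one elementary proof for all six functions. Instead of following the score as a cut point slides, we freeze the class predictions of the intervals and reassign the segments. This device is borrowed from the $k$-means method (Lloyd, 1982), which Chou (1991) adapted to the partitioning of nominal attributes. To handle ratios we use the linearization of Dinkelbach (1967). Our contribution is to observe that a local reassignment keeps intervals contiguous, and that it strictly improves the two ratios.

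Section 2 defines the cut point candidates and reviews earlier work. Section 3 proves the six theorems. Section 4 adds two short supplements, on ties and on dynamic pruning, and Section 5 concludes.

## 2. Candidate cut points of a numerical attribute

A sample $S$ of $n$ examples is sorted by a numerical attribute. The class of example $s$ is $c(s)\in\{1,\dots,m\}$. For a non-empty $X\subseteq S$, let $\mu_X(j)$ be the proportion of class $j$ in $X$.

The examples that share an attribute value form a *bin*, and a run of consecutive bins is an *interval*. A *partition* $\pi=\biguplus_i S_i$ divides $S$ into intervals, numbered from left to right. We abbreviate $\mu_{S_i}$ to $\mu_i$. Given a bound $k\ge2$, a partition is *optimal* if it has the best score among those with at most $k$ intervals.

### 2.1. Boundary points

A border between two bins is a *boundary point* unless all examples in the two bins have the same class. Fayyad and Irani (1992) showed that these points suffice for binary splitting with *ACE*. Elomaa and Rousu (1999) extended the result to multisplits and to further functions, including *GR* and *ND*.

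### 2.2. Segment borders

A *segment* is a maximal run of bins with the same relative class distribution (Elomaa and Rousu, 2000, 2004). Let $G$ be the number of segments. If $G=1$, all partitions tie, so we assume $G\ge2$. Segments have two simple properties.

- **(A)** Every non-empty union of bins of a segment $Q$ has distribution $\mu_Q$.
- **(B)** An interval $Z$ made of two or more segments can be cut at a segment border so that its left part $X$ has $\mu_X\ne\mu_Z$.

For (B), the first segment of $Z$ and the union of its first two segments have different distributions. One of them therefore differs from $\mu_Z$, and that one is not all of $Z$.

A partition *divides* a segment if the segment meets more than one of its intervals. It is *on segment borders* if it divides no segment.

*Definition 1.* Segment borders *suffice* for an evaluation function if every partition can be replaced by one on segment borders that has no more intervals and scores at least as well.

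In that case, for every $k$, some optimal partition is on segment borders.

## 3. Segment borders suffice for all six functions

### 3.1. Proof setting

Suppose that an example of class $j$ pays a *price* $t_i(j)\in\mathbb R\cup\{\infty\}$ for lying in the $i$-th interval. The total paid under $\pi$ is

$$T(\pi)=\sum_i\sum_{s\in S_i}t_i(c(s)).$$

When examples move, the intervals keep their indices and their prices. Intervals that become empty are not counted and add nothing to any score. We set $-\log0=\infty$ and $0\cdot\infty=0$.

**Lemma 1.** *For any partition $\pi$ and any prices, there is a partition $\pi'=\biguplus_iS_i'$ on segment borders, with no more intervals, such that $T(\pi')\le T(\pi)$.*

**Proof:** Take a segment $Q$ and let $a_i=\sum_j\mu_Q(j)\,t_i(j)$. Among the intervals that meet $Q$, let $S_h$ have the least $a_i$. By (A), the examples of $Q$ pay

$$\sum_i|Q\cap S_i|\,a_i\;\ge\;|Q|\,a_h .$$

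The right side is what they pay if all of $Q$ is moved into $S_h$. Since $Q$ is contiguous and meets $S_h$, the move yields again a partition into intervals, in the same order. It affects no other segment, so we can move each segment in turn. □

It remains to choose the prices. For distributions $p$ and $q$ on a finite set, write $H(p,q)=-\sum_xp(x)\log q(x)$, with natural logarithms. The entropy of $p$ is $H(p)=H(p,p)$. We use Gibbs' inequality (Cover and Thomas, 1991):

$$H(p,q)\ge H(p),\quad\text{with equality only if }p=q.\tag{1}$$

Indeed, $\log x\le x-1$ gives $\sum p\log(q/p)\le\sum(q-p)\le0$, where the sums run over the support of $p$. Equality forces $q=p$ on that support, and hence everywhere.

### 3.2. Average class entropy

The function to be minimized is

$$ACE(\pi)=\frac1n\sum_i|S_i|\,H(\mu_i).$$

**Theorem 1.** *Segment borders suffice for the Average Class Entropy.*

**Proof:** Apply Lemma 1 with $t_i(j)=-\log\mu_i(j)$. A set $X$ placed in the $i$-th interval pays $|X|\,H(\mu_X,\mu_i)$. By (1) this is at least $|X|\,H(\mu_X)$, with equality exactly when $\mu_X=\mu_i$. Hence

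$$ACE(\pi')\le T(\pi')/n\le T(\pi)/n=ACE(\pi).\tag{2}$$

□

### 3.3. Information gain

The Information Gain (Quinlan, 1986), to be maximized, is $IG(\pi)=H(\mu_S)-ACE(\pi)$.

**Theorem 2.** *Segment borders suffice for the Information Gain. Moreover, $IG\ge0$, and some binary partition on segment borders has $IG>0$.*

**Proof:** The first claim is Theorem 1, as $H(\mu_S)$ is constant. The others follow from (1), (B), and the identity

$$n\,IG(\pi)=\sum_i|S_i|\,\bigl(H(\mu_i,\mu_S)-H(\mu_i)\bigr).$$

□

### 3.4. Gain ratio

Let $\sigma(i)=|S_i|/n$ and $\kappa(\pi)=H(\sigma)$. The Gain Ratio (Quinlan, 1986), to be maximized, is

$$GR(\pi)=IG(\pi)/\kappa(\pi).$$

It is defined for partitions with at least two intervals, which are those with $\kappa>0$.

**Theorem 3.** *Segment borders suffice for the Gain Ratio, and no optimal partition divides a segment.*

**Proof:** Let $\pi$ divide a segment and put $\rho=GR(\pi)$. If $\rho=0$, the binary partition of Theorem 2 is strictly better. Otherwise apply Lemma 1 with

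$$t_i(j)=-\log\mu_i(j)-\rho\log\sigma(i).$$

The first term is the price used in Theorem 1. The second adds $\rho H(\sigma)$ to $T(\pi)/n$ and $\rho H(\sigma',\sigma)$ to $T(\pi')/n$, where $\sigma'(i)=|S_i'|/n$. A partition is determined by the sizes of its intervals, and $\pi'\ne\pi$. Thus $\sigma'\ne\sigma$, and (1) gives

$$ACE(\pi')+\rho\,\kappa(\pi')<T(\pi')/n\le T(\pi)/n=ACE(\pi)+\rho\,\kappa(\pi)=H(\mu_S).\tag{3}$$

That is, $IG(\pi')>\rho\,\kappa(\pi')\ge0$. A partition with positive gain has at least two intervals, so we may divide by $\kappa(\pi')$ to get $GR(\pi')>\rho$. □

### 3.5. Normalized distance measure

Let $\tau(i,j)=\sigma(i)\mu_i(j)$ be the joint distribution of interval and class, and let $\lambda(\pi)=H(\tau)$. Since $G\ge2$, at least two classes occur, and so $\lambda>0$. The measure of López de Màntaras (1991), to be minimized, is

$$ND(\pi)=1-IG(\pi)/\lambda(\pi).$$

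**Theorem 4.** *Segment borders suffice for the Normalized Distance, and no optimal partition divides a segment.*

**Proof:** Repeat the preceding proof with $\rho=IG(\pi)/\lambda(\pi)$ and

$$t_i(j)=-\log\mu_i(j)-\rho\log\tau(i,j).$$

The joint distribution $\tau'$ of $\pi'$ differs from $\tau$, because the marginals $\sigma'$ and $\sigma$ differ. Hence (3) holds with $\lambda$ in place of $\kappa$, and $IG(\pi')/\lambda(\pi')>\rho$. □

### 3.6. Gini index

With $\|\cdot\|$ denoting the Euclidean norm, the Gini Index (Breiman et al., 1984), to be minimized, is

$$GI(\pi)=\frac1n\sum_i|S_i|\,\bigl(1-\|\mu_i\|^2\bigr).$$

**Theorem 5.** *Segment borders suffice for the Gini Index.*

**Proof:** Apply Lemma 1 with $t_i(j)=1-2\mu_i(j)+\|\mu_i\|^2$. A set $X$ placed in the $i$-th interval pays

$$|X|\,\bigl(1-\|\mu_X\|^2\bigr)+|X|\,\|\mu_X-\mu_i\|^2 .$$

The last term is non-negative and vanishes exactly when $\mu_X=\mu_i$. Hence (2) holds with $GI$ in place of $ACE$. □

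### 3.7. Training set error

Let $\delta(X)$ be the number of examples of $X$ outside a most frequent class of $X$. The function to be minimized is $TSE(\pi)=\sum_i\delta(S_i)$.

**Theorem 6.** *Segment borders suffice for the Training Set Error.*

**Proof:** Apply Lemma 1 with $t_i(j)=0$ for one most frequent class $j$ of $S_i$, and $t_i(j)=1$ for the other classes. Any set $X$ placed in the $i$-th interval pays at least $\delta(X)$, and $S_i$ pays exactly $\delta(S_i)$. Hence $TSE(\pi')\le T(\pi')\le T(\pi)=TSE(\pi)$. □

### 3.8. Discussion

Elomaa and Rousu (2004) move a single cut point to an end of its segment while the other cut points stay fixed. This local form is also proved above, since the inequalities already hold after the move of one divided segment. They also let a cut fall between bin borders, with proportional class counts on both sides. Property (A), and hence our argument, remains valid for such cuts.

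The shortest earlier arguments known to us are those based on concavity. Besides the work of Elomaa and Rousu (2002, 2003), they include the proofs that deterministic quantizers are optimal (Kurkoski and Yagi, 2014; He et al., 2019). The latter extend the score to a continuous domain, prove that the extension is concave, and pass to an extreme point. Lemma 1 replaces these three steps with one comparison of an average to a minimum.

The saving is largest for *GR* and *ND*. The published proofs compute the second derivatives of *ACE*, $\kappa$, and $\lambda$, and then examine the stationary points of a quotient. Here each ratio takes one extra term in the price. Several cuts in one segment need no separate treatment, and the strict inequality in (3) rules out a vanishing denominator.

The prices themselves are known. Those of Theorems 1, 5, and 6 are the logarithmic, quadratic, and zero-one losses, and Chou (1991) likewise treats impurity as a least expected loss. Comparison with the old majority classes already occurs in the original proof for *TSE*. The term $-\rho\log\sigma(i)$ comes from entropy-constrained quantization (Chou et al., 1989). With $\rho$ as a free parameter and no contiguity requirement, the prices of Theorem 3 give the assignment rule of Strouse and Schwab (2017) and of Nguyen and Nguyen (2020).

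## 4. Ties and dynamic pruning

The main result is now proved. For *GR* and *ND* we have also shown that *every* optimal partition is on segment borders. We next settle this question for the other four functions.

### 4.1. Splitting an interval

Let $f(X)$ be one of $|X|H(\mu_X)$, $|X|(1-\|\mu_X\|^2)$, and $\delta(X)$. Let $X$ and $Y$ be adjacent intervals. At the prices that Section 3 assigns to $X\cup Y$, they pay at least $f(X)$ and $f(Y)$, and together exactly $f(X\cup Y)$. This gives the familiar inequality

$$f(X)+f(Y)\le f(X\cup Y).\tag{4}$$

For the first two choices of $f$ it is strict whenever $\mu_X\ne\mu_{X\cup Y}$.

### 4.2. When every optimum is on segment borders

**Theorem 7.** *Let $k\le G$. For ACE, IG, and GI, every optimal partition has exactly $k$ intervals and is on segment borders. For TSE, at least one optimal partition has these properties.*

**Proof:** For *TSE*, take an optimal partition on segment borders and add borders until it has $k$ intervals. By (4) it stays optimal.

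As *IG* has the same optima as *ACE*, it remains to consider *ACE* and *GI*. If an optimal partition had fewer than $k$ intervals, so would an optimal partition on segment borders. One of its intervals would contain two segments, and by (B) and (4) one more cut would strictly improve it. Thus every optimal $\pi$ has $k$ intervals. Its adjacent intervals have different distributions, since otherwise they could be merged at no cost.

Suppose that $\pi$ divides a segment $Q$. Then $Q$ meets two adjacent intervals, and one of them, $S_i$, has $\mu_i\ne\mu_Q$. Move $Q$ alone as in Lemma 1. The move adds to $S_i$, or removes from it, a non-empty set with distribution $\mu_Q$. Hence $S_i'$ is non-empty and its distribution differs from $\mu_i$. The first inequality in (2) is then strict, contradicting optimality. □

The restrictions in these results are needed. Below, a bin is written as its pair of class counts.

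- Let $k>G$. Cutting at all segment borders is optimal for *ACE*, *IG*, and *GI*, and a further cut inside a segment leaves the score unchanged.
- On the bins $(1,0),(1,0),(2,1)$ every partition has $TSE=1$. Thus an optimal partition may divide a segment even when $k=G=2$.
- For *GR* and *ND* one cannot prescribe exactly $k$ intervals. On the bins $(1,0),(N,0),(0,N),(1,N)$, cutting at both segment borders gives ratios $IG/\kappa$ and $IG/\lambda$ that tend to $H((\frac13,\frac23))/\log3<1$ as $N\to\infty$. Cutting after the first and second bins gives ratios that tend to 1.

### 4.3. Pruning partitions of prefixes

The dynamic pruning rule of Elomaa and Rousu (2004, Theorem 8) uses only (4), which holds for any concave impurity weighted by set size. We record their argument for completeness. Let $X,Y,Z$ be consecutive intervals, let $P_1$ partition $X$, and let $P_2$ partition $X\cup Y$. Extend $f$ to partitions by summation. If $f(P_2)\le f(P_1)+f(Y)$, then

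$$f(P_2)+f(Z)\le f(P_1)+f(Y)+f(Z)\le f(P_1)+f(Y\cup Z).$$

Thus extending $P_1$ by the interval $Y\cup Z$ is never better than extending $P_2$ by $Z$.

## 5. Conclusions and further work

Once prices are fixed, all bins of a segment have the same cheapest interval, so nothing is gained by separating them. This observation proves the segment border theorem for all six evaluation functions, including the two that are not concave. Its equality cases show when an optimal partition may still divide a segment.

For bins whose distributions are only close to each other, the same prices bound the loss caused by keeping them together. It would be useful to know whether such bounds allow much coarser preprocessing with a guaranteed approximation error.
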